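\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\lr}{\overline{\pi}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}

\title{A row-by-row analysis of weakly infeasible SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Louren\c{c}o, Muramatsu and Tsuchiya proved that the affine space of a weakly
infeasible semidefinite feasibility problem of order $n$ contains a weakly
infeasible affine subspace of dimension at most $n-1$. We give a short proof by
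induction on $n$, in which each step deletes one row and the corresponding column.
It uses a convergent subsequence, the spectral theorem and Sylvester's criterion,
and needs no duality, separation, facial reduction or tangent cones. The same step
also yields the decomposition theorem of those authors.
\end{abstract}

\section{Introduction.}

The object of this note is the semidefinite feasibility problem (SDFP)
\begin{equation}\label{sdfp}
\text{find}\ \ x\in (L+c)\cap K_n .
\end{equation}
Here $K_n$ is the positive semidefinite cone in the space $\mathbb{S}_n$ of real
symmetric matrices of order $n\geq 1$, the set $L$ is a linear subspace of
$\mathbb{S}_n$, and $c\in\mathbb{S}_n$. Following \cite{LMT}, we abbreviate
\eqref{sdfp} to $(K_n,L,c)$ and call it
\begin{itemize}
\item \emph{strongly feasible}, if $L+c$ contains a positive definite matrix;
\item \emph{weakly feasible}, if $L+c$ meets $K_n$, but only in singular matrices;
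\item \emph{weakly infeasible}, if $L+c$ misses $K_n$ although $\dist(L+c,K_n)=0$;
\item \emph{strongly infeasible}, if $\dist(L+c,K_n)>0$.
\end{itemize}
In the third case, points of $L+c$ get arbitrarily close to the cone only by
escaping to infinity, and it may be impossible to do so along a line. This raises
a question:

\medskip
{\it How many directions of $L$ must be kept for the distance to $K_n$ to remain zero?}
\medskip

\noindent
Louren\c{c}o, Muramatsu and Tsuchiya \cite[Theorem 10]{LMT} showed that $n-1$
directions suffice, although the dimension of $L$ can be quadratic in $n$. Our
purpose is to give a simpler proof of their theorem.

The idea is to trade one row for one direction. If the problem is weakly
infeasible, then in a suitable basis some $a\in L$ dominates the matrix
$\mathrm{diag}(1,0,\ldots,0)$. We delete the first row and column and apply the
theorem itself to what remains, at a cost of at most $n-2$ directions. Since a
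determinant is an affine function of its corner entry, a large multiple of $a$ then
takes care of the deleted row.

Let us compare this with the earlier proofs. The one in \cite{LMT} starts from a
decomposition theorem, which is proved with Schur complements and a separating
hyperplane. A ``forward procedure'' applies it repeatedly and produces a staircase
of block matrices, together with a last subproblem that is shown to be weakly
feasible. Points near $K_n$ are then built through a chain of tangent cones, and a
final argument lowers the count from $n$ to $n-1$.

Liu and Pataki \cite[Theorem 4 and Corollary 1]{LP} extended the result to closed
convex cones. They combine facial reduction \cite{BW} over the dual cone with the
Farkas-type description of strong infeasibility. Their general bound, in terms of
chains of faces, equals $n$ for $K_n$ and is then refined to $n-1$. Sharper bounds
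for other cones appear in \cite{LMTsoc,LMTpoly}, where the tools are separation and
duality theorems adapted to partly polyhedral cones. Pataki and Touzov \cite{PT}
gave a more elementary derivation of the staircase, which they call semidefinite
echelon form. It still takes as building blocks strong duality under Slater's
condition and the Farkas-type description just mentioned.

Several of our ingredients come from these works. Taking a nonzero element of
$L\cap K_n$ and passing to a principal submatrix is the starting point of
\cite{LMT}. Making a small perturbation first, so as to work with positive definite
matrices afterwards, is a device used in \cite[Section 3]{PT}.
Proposition~\ref{prop_row} below is a rank one case of a classical lemma of Finsler
\cite{Finsler}. What we contribute is the induction, whose hypothesis is the
dimension bound alone and whose step removes one row whatever the rank of $a$. There
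is no staircase to construct, no last subproblem to classify and no dual problem,
and the constant $n-1$ comes directly from the case $n=1$. We do not treat general
cones, or the certificates and complexity results found in the papers above.

Section~\ref{sec:status} restates the distance condition in terms of positive
definiteness. Section~\ref{sec:main} contains the proof of the bound, followed by
two complements on which it does not depend: an example attaining the bound, and the
decomposition theorem of \cite{LMT}. Section~\ref{sec:conc} concludes.

\section{Characterization of zero distance}\label{sec:status}

Distances are measured in the Frobenius norm. We write $x\succeq y$ when $x-y$ is
positive semidefinite and $x\succ y$ when it is positive definite. A nonempty set
$\F\subseteq\mathbb{S}_n$ is said to \emph{approach} $K_n$ if $\dist(\F,K_n)=0$.

\begin{proposition}\label{prop_eps}
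$\F$ approaches $K_n$ if and only if for every $\epsilon>0$ there is $x\in\F$ with
$x+\epsilon I_n\succ0$.
\end{proposition}
\begin{proof}
If $z\in K_n$ and $\norm{x-z}<\epsilon$, then all eigenvalues of $x-z$ exceed
$-\epsilon$, so $x+\epsilon I_n\succ z\succeq0$. Conversely, if
$x+\epsilon I_n\succ0$, then $\dist(x,K_n)\leq\norm{\epsilon I_n}=\epsilon\sqrt n$.
\end{proof}

\section{An induction on the number of rows.}\label{sec:main}

\subsection{Preliminaries}

For $x\in\mathbb{S}_n$ and $0\leq k<n$, let $\lr_k(x)\in\mathbb{S}_{n-k}$ be the
matrix left after deleting the first $k$ rows and columns of $x$. Sylvester's
criterion \cite[Theorem 7.2.5]{HJ}, read from the lower right corner, says that
$x\succ0$ if and only if $\det\lr_k(x)>0$ for $k=0,\ldots,n-1$. We put
$E=\mathrm{diag}(1,0,\ldots,0)$.

\begin{proposition}\label{prop_row}
Let $n\geq2$ and $y\in\mathbb{S}_n$. If $\lr_1(y)\succ0$, then $y+tE\succ0$ for all
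sufficiently large $t$.
\end{proposition}
\begin{proof}
The determinant $\det(y+tE)=\det y+t\det\lr_1(y)$ is positive for large $t$. The
other minors in Sylvester's criterion are those of $\lr_1(y)$, which are positive.
\end{proof}

\subsection{The main result}

\begin{theorem}[{\cite[Theorem 10]{LMT}}]\label{theo_main}
If $L+c$ approaches $K_n$, then so does some affine subspace $L'+c'\subseteq L+c$
of dimension at most $n-1$. In particular, if $(K_n,L,c)$ is weakly infeasible, then
so is $(K_n,L',c')$.
\end{theorem}
\begin{proof}
The second claim follows from the first because $L'+c'\subseteq L+c$. We prove the
first by induction on $n$. If $L+c$ meets $K_n$, a single common point will do. This
covers $n=1$, where $L+c$ is a point or the whole line. So assume that $n\geq2$ and
that $L+c$ misses $K_n$.

Take $x_i\in L+c$ with $\dist(x_i,K_n)\to0$. A cluster point of this sequence would
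lie in $(L+c)\cap K_n$, so $\norm{x_i}\to\infty$. Let $a$ be a cluster point of
$x_i/\norm{x_i}$. Then $a\neq0$, and $a\in L\cap K_n$ because the $x_i$ stay within
bounded distance of each of the closed cones $L$ and $K_n$. An orthogonal change of
basis preserves $K_n$ and all distances. After such a change and a positive scaling
of $a$, we may assume that $a$ is diagonal with $a_{11}=1$. Thus $a\succeq E$.

By Proposition~\ref{prop_eps}, $\lr_1(L+c)$ approaches $K_{n-1}$. By induction, so
does one of its affine subspaces of dimension at most $n-2$. Choosing preimages of
an affine basis, we write that subspace as $\lr_1(\G)$, where $\G\subseteq L+c$ is
affine and $\dim\G\leq n-2$. Given $\epsilon>0$, there is then $x\in\G$ with
$\lr_1(x+\epsilon I_n)\succ0$. For large $t>0$, Proposition~\ref{prop_row} gives
\[
(x+ta)+\epsilon I_n\ \succeq\ (x+\epsilon I_n)+tE\ \succ\ 0 .
\]
Hence $\G+\mathbb{R}a$ approaches $K_n$. It is an affine subspace of $L+c$ of
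dimension at most $n-1$.
\end{proof}

\noindent{\bf Remark:} Unwinding the induction gives a fixed point $c'\in L+c$ and
fixed directions $a_1,\ldots,a_m\in L$, with $m\leq n-1$, such that
$c'+t_1a_1+\cdots+t_ma_m$ comes arbitrarily close to $K_n$ for suitable
\emph{positive} coefficients. For a given $\epsilon$ they are found one at a time.
At each step, any positive $t>-\det y/\det\lr_1(y)$ works, where $y$ is the matrix
to which Proposition~\ref{prop_row} is applied.

\medskip
The bound cannot be lowered. The next instance is modelled on
\cite[Example 9]{LMT}, and its repeated squaring is familiar from Khachiyan's
example of an SDP having only very large solutions.

\begin{example}[A problem that needs $n-1$ directions]
Let $n\geq2$ and $t_0=1$, and let $L+c$ be the $(n-1)$-dimensional space of matrices
\[
x=\begin{pmatrix}
t_1 &     &        &         & t_0\\
    & t_2 &        &         & t_1\\
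    &     & \ddots &         & \vdots\\
    &     &        & t_{n-1} & t_{n-2}\\
t_0 & t_1 & \cdots & t_{n-2} & 0
\end{pmatrix},\qquad t_1,\ldots,t_{n-1}\in\mathbb{R},
\]
where blank entries are zero. None of them lies in $K_n$, since $x_{nn}=0$ and
$x_{1n}=1$. Completing squares shows that $x+\epsilon I_n\succ0$ exactly when
\begin{equation}\label{eq_example}
t_j+\epsilon>0\quad(1\leq j\leq n-1)\qquad\text{and}\qquad
\sum_{j=1}^{n-1}\frac{t_{j-1}^2}{t_j+\epsilon}<\epsilon .
\end{equation}
This can be arranged by taking $t_1,t_2,\ldots$ large in turn, so the problem is
weakly infeasible.

For $\epsilon<1/2$, condition \eqref{eq_example} and induction on $j$ give
$t_j\geq(\epsilon^{-1}-\epsilon)t_{j-1}\geq1$. A nonempty proper affine subspace of
$L+c$ satisfies an equation $t_j=\beta_0t_0+\cdots+\beta_{j-1}t_{j-1}$ for some
$j\geq1$. Together these force
$\epsilon^{-1}-\epsilon\leq|\beta_0|+\cdots+|\beta_{j-1}|$, which fails for small
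$\epsilon$. So no proper affine subspace of $L+c$ approaches $K_n$.
\end{example}

\subsection{The decomposition theorem}

We did not need the decomposition theorem of \cite{LMT}, but it too follows from
Proposition~\ref{prop_row}. A problem is in \emph{weak status} if it is weakly
feasible or weakly infeasible. Define
\[
\mu(\F)=\sup\{\lambda\in\mathbb{R}\mid x-\lambda I\succ0\text{ for some }x\in\F\}.
\]
By definition, $(K_n,L,c)$ is strongly feasible exactly when $\mu(L+c)>0$. By
Proposition~\ref{prop_eps}, it is strongly infeasible exactly when $\mu(L+c)<0$.
Weak status therefore means $\mu(L+c)=0$.

\begin{theorem}[{\cite[Theorem 5]{LMT}}]\label{theo_decomp}
Suppose that $L$ contains a matrix
$a=\left(\begin{smallmatrix}A&0\\0&0\end{smallmatrix}\right)$, where $A\succ0$ has
order $k$ and $0<k<n$.\footnote{This is the hypothesis used in the proof in
\cite{LMT}. The statement there mentions only the upper left block, but the other
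blocks cannot be arbitrary: consider $L=\mathbb{R}\,\mathrm{diag}(1,-1)$, $c=-I_2$
and $k=1$. For $k=n$ the problem is plainly strongly feasible.}
Then $\mu(L+c)=\mu(\lr_k(L+c))$. Consequently, $(K_n,L,c)$ and
$(K_{n-k},\lr_k(L),\lr_k(c))$ are both strongly feasible, both strongly infeasible,
or both in weak status.
\end{theorem}
\begin{proof}
Principal submatrices of positive definite matrices are positive definite, so
$\mu(L+c)\leq\mu(\lr_k(L+c))$. Conversely, let $x\in L+c$ satisfy
$\lr_k(x-\lambda I_n)\succ0$. We restore rows and columns $k,k-1,\ldots,1$ in this
order, applying Proposition~\ref{prop_row} each time. This yields a diagonal matrix
$d$, supported on the first $k$ positions, with $x-\lambda I_n+d\succ0$. For large
$t$ we have $ta\succeq d$, so the point $x+ta$ of $L+c$ satisfies
$(x+ta)-\lambda I_n\succ0$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The bound $n-1$ has a plain explanation: each row of the matrix costs at most one
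direction, and the last row is free because no problem of order one is weakly
infeasible. Neither the bound nor the decomposition theorem requires duality. The
argument relies on the fact that deleting a row and a column leads to another
semidefinite cone, and it would be interesting to know which other families of cones
admit a step of this kind.

\begin{thebibliography}{9}

\bibitem{BW}
J.~M. Borwein and H.~Wolkowicz.
Facial reduction for a cone-convex programming problem.
\emph{J. Austral. Math. Soc. Ser. A}, 30:369--380, 1981.

\bibitem{Finsler}
P.~Finsler.
\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer
Formen.
\emph{Comment. Math. Helv.}, 9:188--192, 1936/37.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}.
Cambridge University Press, 1985.

\bibitem{LP}
M.~Liu and G.~Pataki.
Exact duals and short certificates of infeasibility and weak infeasibility in conic
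linear programming.
\emph{Math. Program.}, 167:435--480, 2018.
Numbering follows arXiv:1507.00290, version of April 2017.

\bibitem{LMT}
B.~F. Louren\c{c}o, M.~Muramatsu, and T.~Tsuchiya.
A structural geometrical analysis of weakly infeasible SDPs.
\emph{J. Oper. Res. Soc. Japan}, 59(3):241--257, 2016.
Numbering follows arXiv:1507.06843, version of July 2015.

\bibitem{LMTsoc}
B.~F. Louren\c{c}o, M.~Muramatsu, and T.~Tsuchiya.
Weak infeasibility in second order cone programming.
\emph{Optim. Lett.}, 10:1743--1755, 2016. arXiv:1509.05168.

\bibitem{LMTpoly}
B.~F. Louren\c{c}o, M.~Muramatsu, and T.~Tsuchiya.
Facial reduction and partial polyhedrality.
\emph{SIAM J. Optim.}, 28:2304--2326, 2018. arXiv:1512.02549.

\bibitem{PT}
G.~Pataki and A.~Touzov.
An echelon form of weakly infeasible semidefinite programs and bad projections of
the psd cone.
arXiv:2110.11437, version of July 2022.

\end{thebibliography}

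\end{document}
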